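# THE SENSOR COST OF EQUIVARIANCE IN OPERATOR LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Deep Operator Network (DeepONet) sees its input at finitely many points, and a continuous symmetry moves those points. We determine how many point sensors are needed to reach prediction error $\varepsilon$ together with a smaller equivariance defect $\delta$, with no restriction on the architecture. For $C^s$ inputs on a $d$-dimensional product domain with $k$-dimensional orbits, such as the sphere or an annulus, the worst-case number of fixed sensors has order $\varepsilon^{-(d-k)/s}\delta^{-k/s}$. On the sphere, a nearly equivariant model therefore needs as many sensors as a nearly exact one. If each sensor may be placed after reading the previous ones, $s\ge2$, and the inputs stay away from continuous self-symmetry, the order drops to $\varepsilon^{-d/s}+\log\log(1/\delta)$. Both rates are sharp. We also classify the invariant scalar input spaces on tori and on the sphere for which point sensors permit exactly equivariant universal approximation. On the sphere, these are the bandlimited spaces. On a torus, they are the spaces whose spectrum is discrete in the profinite topology, and they may be infinite-dimensional.

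## 1 INTRODUCTION

DeepONets (Lu et al., 2021) rest on the theorem of Chen & Chen (1995) that continuous operators can be approximated from finitely many point values of the input. Anonymous (2026) constructs equivariant DeepONets and gives two conditions under which point sensors preserve equivariance exactly. Either the samples determine the input within a finite-dimensional invariant space, or the group permutes the sensors. The general approximation theorem of that work, Theorem B.5, uses an orthogonal projection as its observation. For general smooth fields under a rotation group, neither sensor condition applies, and point values do not supply the projection.

That work also reports prediction error and equivariance defect separately, with the defect about three orders of magnitude smaller. This suggests treating them as independent tolerances. How many sensors does a model need if it must be far more symmetric than it is accurate?

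Existing results give exactness criteria and upper bounds. Beckmann & Heilenkötter (2024, Theorem 3.1) show that a linear measurement inherits a group action precisely when its kernel is invariant. Aliasing is a recognized cause of equivariance error in particular architectures (Gruver et al., 2023). The defect is at most twice the prediction error (see Xuan, 2026, Proposition 11.2), so $O(\delta^{-d/s})$ sensors suffice. The classical sampling lower bound does not provide a converse, because a model may be inaccurate in a consistent way. Tahmasebi & Weber (2026) measure the cost of approximate symmetry by the number of elements of a finite group used in averaging. Boyle et al. (2022) study adaptive queries for shift-consistent hashing of bit strings, measured by failure probability. To our knowledge, the sensor complexity of the equivariance defect has not been determined.

**Contributions.**

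1. We find the sharp number of fixed sensors as a function of both tolerances. The lower bound covers arbitrary nonlinear, even discontinuous, processing of the samples.
2. We find the sharp number of adaptive sensors for inputs without continuous self-symmetry. Its dependence on $\delta$ is doubly logarithmic. We show that symmetric inputs force a polynomial dependence.
3. We classify the spaces admitting exactly equivariant universal approximation on tori and on the sphere. This gives a third exact mechanism on tori and rules out infinite spectra on the sphere.

Section 2 states the results, Section 3 specializes them to benchmark geometries, and Section 4 discusses their scope. Appendix A collects standard tools, and Appendix B contains the proofs.

## 2 FINITE SENSING AND EQUIVARIANCE

### 2.1 Inputs, Models, and Tolerances

Let $G$ be a compact Lie group with a bi-invariant metric. Let $\Theta=G/G_0$ be a connected homogeneous space of dimension $k\ge1$, with the quotient metric. The domain is
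$$\Omega=\Theta\times[0,1]^q,\qquad d=k+q,\quad q\ge0,$$
with $G$ acting on the first factor. Let $W\ne0$ be a finite-dimensional orthogonal representation. Fields $u:\Omega\to W$ transform by $(gu)(x)=\rho_W(g)u(g^{-1}x)$. This action preserves the norms $\|u\|_j=\max_{i\le j}\sup|\nabla^iu|$.

Fix an integer $s\ge1$ and a bounded invariant set $K\subset C^s(\Omega;W)$ with nonempty interior. Let $Y$ be a Hilbert space carrying a continuous orthogonal representation. The target $\mathcal F:K\to Y$ is equivariant and Lipschitz for the $L^2$ norm on $K$. We call it *nontrivial* if it is not locally constant on the interior of $K$. We call it *bi-Lipschitz* if also $\|\mathcal F(u)-\mathcal F(v)\|_Y\ge c\|u-v\|_{L^2}$.

A *model with $m$ sensors* reads $u(x_1),\dots,u(x_m)$ and returns an arbitrary function $\widehat{\mathcal F}(u)\in Y$ of these readings. The sensors are *fixed* if their positions do not depend on $u$. They are *adaptive* if each $x_i$ may be any function of the earlier readings. The error and defect are
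$$\sup_{u\in K}\|\widehat{\mathcal F}(u)-\mathcal F(u)\|_Y
\qquad\text{and}\qquad
\sup_{u\in K,\,g\in G}\|\widehat{\mathcal F}(gu)-g\widehat{\mathcal F}(u)\|_Y.$$
For measurable models, replacing the supremum over $g$ by a Haar average changes the defect by a factor of at most two, by the triangle inequality.

Let $m_{\rm fix}(\varepsilon,\delta)$ and $m_{\rm ad}(\varepsilon,\delta)$ be the least sensor counts giving error at most $\varepsilon$ and defect at most $\delta$. Since defect $2\varepsilon$ is automatic, we consider $0<\delta\le\varepsilon\le\varepsilon_0$. The positive constants $c,C,\varepsilon_0$ depend only on the setting, $K$, and $\mathcal F$.

### 2.2 Fixed and Adaptive Sensors

**Theorem 2.1** (Fixed sensors)**.** *There is $\varepsilon_0>0$ such that, for $0<\delta\le\varepsilon\le\varepsilon_0$:*

1. *$m_{\rm fix}(\varepsilon,\delta)\le C\varepsilon^{-(d-k)/s}\delta^{-k/s}$.*
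2. *If $\mathcal F$ is nontrivial, then $m_{\rm fix}(\varepsilon,\delta)\ge c\,\delta^{-k/s}$.*
3. *If $\mathcal F$ is bi-Lipschitz, then $m_{\rm fix}(\varepsilon,\delta)\ge c\,\varepsilon^{-(d-k)/s}\delta^{-k/s}$.*

The lower bounds use one observation. Changing the input away from a transformed copy of the sensor set changes the output by at most $2\delta$. We connect distant inputs by a short chain of such changes while staying inside $K$.

For $s\ge2$, call $K$ *asymmetric* if every field in its $C^1$ closure has a finite stabilizer. An example is a small $C^s$ neighborhood of the orbit of any field with a finite stabilizer.

**Theorem 2.2** (Adaptive sensors)**.** *There is $\varepsilon_0>0$ such that, for $0<\delta\le\varepsilon\le\varepsilon_0$:*

1. *If $\mathcal F$ is nontrivial, then $m_{\rm ad}(\varepsilon,\delta)\ge c\log\log(1/\delta)$. In particular, no model with error at most $\varepsilon_0$ is exactly equivariant.*
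2. *If $s\ge2$ and $K$ is asymmetric, then*
$$m_{\rm ad}(\varepsilon,\delta)\le C\big(\varepsilon^{-d/s}+\log\log(1/\delta)\big).$$
*For bi-Lipschitz $\mathcal F$, the reverse inequality holds with $c$ in place of $C$.*
3. *Suppose that $\mathcal F$ is bi-Lipschitz and some nonzero field in the interior of $K$ is fixed by a circle subgroup acting nontrivially on $\Theta$. Then $m_{\rm ad}(\varepsilon,\delta)\ge c\,\delta^{-1/(2s)}$.*

Adaptivity does not improve the accuracy term $\varepsilon^{-d/s}$, in agreement with classical sampling theory (Novak, 1996). Its benefit here is entirely in the symmetry.

The construction for part 2 is a weighted frame (Puny et al., 2022; Dym et al., 2024). It uses template alignment (Rowley & Marsden, 2000) by Newton iteration, as in image registration (Lucas & Kanade, 1981). Input-dependent subsampling also restores discrete shift invariance when the whole image is available (Chaman & Dokmanić, 2021). What we add is the uniform sensor count and its optimality among all models.

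### 2.3 Exact Equivariance and Approximation Theory

Exact equivariance requires restricting the inputs. Call a closed invariant space $E$ of continuous real functions *exactly sensable* if every continuous equivariant operator, on every compact invariant subset of $E$, can be uniformly approximated by fixed-sensor models with zero defect.

On $\mathbb T^d$ under translations, the closed invariant spaces are the spaces $E_\Lambda$ with Fourier spectrum in a set $\Lambda=-\Lambda\subset\mathbb Z^d$. On $\mathbb S^2$ under $\mathrm{SO}(3)$, they are the spaces $E_\Lambda$ with spherical-harmonic degrees in $\Lambda\subset\mathbb N_0$.

**Theorem 2.3** (Exactly sensable spaces)**.**

1. *On $\mathbb T^d$, the space $E_\Lambda$ is exactly sensable if and only if each $\lambda\in\Lambda$ has an integer $N\ge1$ with*
$$\Lambda\cap(\lambda+N\mathbb Z^d)=\{\lambda\}.\tag{2.1}$$
2. *On $\mathbb S^2$, the space $E_\Lambda$ is exactly sensable if and only if $\Lambda$ is finite.*

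Condition (2.1) says that $\Lambda$ is discrete in the profinite topology.

## 3 BENCHMARK PROBLEMS

Table 3.1 evaluates the rates for the two rotational geometries of Anonymous (2026).

Table 3.1: Sharp sensor counts for bi-Lipschitz targets

| Domain and group | Fixed | Adaptive, with $K$ asymmetric |
|---|---|---|
| Sphere, $\mathrm{SO}(3)$ or $\mathrm{SO}(3)\times\mathbb Z_2$ | $\delta^{-2/s}$ | $\varepsilon^{-2/s}+\log\log(1/\delta)$ |
| Annulus, $\mathrm O(2)$ | $(\varepsilon\delta)^{-1/s}$ | $\varepsilon^{-2/s}+\log\log(1/\delta)$ |

**Allen–Cahn on $\mathbb S^2$:** The time-$t$ solution map is $L^2$-Lipschitz and separates constant inputs. On the unit ball of $C^s$, parts 1 and 2 of Theorem 2.1 give $m_{\rm fix}\asymp\delta^{-2/s}$. Relaxing the accuracy from $\delta$ to $\varepsilon_0$ saves only a constant factor.

**Fields on an annulus:** An optimal fixed layout has about $\varepsilon^{-1/s}$ radii and $\delta^{-1/s}$ angles. This improves on the $\delta^{-2/s}$ sensors needed to control the defect through accuracy alone.

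**Prime frequencies on the circle:** The set $\Lambda=\{\pm p:p\text{ prime}\}$ satisfies (2.1) with $N=p^3$, since $p(1+p^2j)\in\Lambda$ forces $j=0$. The space $E_\Lambda$ is infinite-dimensional and no nonempty finite sensor set is rotation invariant, so neither earlier mechanism applies. Adding the frequencies $\pm1$ destroys exact sensability, because every progression $1+N\mathbb Z$ contains primes by Dirichlet's theorem.

## 4 DISCUSSION AND CONCLUSIONS

With fixed sensors, the symmetry tolerance sets the resolution along orbits, and the accuracy sets the resolution across them. No choice of branch, trunk, or fusion improves this rate. With adaptive sensors and asymmetric inputs, the two costs are additive.

The results concern deterministic models, exact readings, and worst-case inputs. They count sensors and do not bound network size. The product structure of $\Omega$ also matters. On a disc, a vector field that is nonzero at the center reveals its rotation exactly from one reading.

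We have not determined the sharp adaptive rate when symmetric inputs are present. For fixed $\varepsilon$, our bounds place it between $\delta^{-1/(2s)}$ and $\delta^{-k/s}$.

## A REQUISITE THEORY

### A.1 Smooth Fields and Local Approximation

Let $\pi:\Omega\to\Theta$ be the projection, through which we regard functions on $\Theta$ as functions on $\Omega$. Write $|\gamma|$ for the distance from $\gamma\in G$ to the identity. The element $\gamma$ moves points of $\Theta$ by at most $|\gamma|$. Conversely, any $y,y'\in\Theta$ satisfy $y'=\gamma y$ for some $\gamma$ with $|\gamma|=\operatorname{dist}(y,y')$.

If $\chi:\Theta\to[0,1]$ satisfies $|\nabla^i\chi|\le L$ for $1\le i\le s$, the Leibniz rule gives
$$\|\chi v+(1-\chi)w\|_s\le\max(\|v\|_s,\|w\|_s)+CL\|v-w\|_{s-1}.\tag{A.1}$$
Differentiating along a one-parameter subgroup gives
$$\|\gamma v-v\|_{j-1}\le C|\gamma|\,\|v\|_j,\qquad 1\le j\le s+1.\tag{A.2}$$

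**Partitions of unity.** For $0<h\le1$, a maximal $h$-separated set $\mathcal N_h\subset\Theta$ has at most $Ch^{-k}$ points. It carries a smooth partition of unity $(\phi_z)$, with $\phi_z$ supported in the open ball $B(z,2h)$ and $|\nabla^i\phi_z|\le Ch^{-i}$ for $i\le s$. Points of $\mathcal N_h$ at distance less than $4h$ are *neighbors*. Each point has at most $D$ neighbors, itself included, with $D$ independent of $h$.

For $Z\subset\Theta$ and $0<\tau\le1$, summing suitable $\phi_z$ at scale $\tau/16$ gives a *$\tau$-cutoff of $Z$*. This function $\chi$ equals one within distance $\tau/4$ of $Z$, vanishes at distance at least $\tau/2$, and has $|\nabla^i\chi|\le C\tau^{-i}$.

**Interpolation.** On each of $\Theta$, $[0,1]^q$, and $\Omega$, blending local polynomial interpolants gives a linear operator $I_h$. It reads at most $Ch^{-\dim}$ points and satisfies
$$\|I_hv\|_0+h\|I_hv\|_1\le C\|v\|_0,\qquad \|v-I_hv\|_0\le Ch^s\|v\|_s.\tag{A.3}$$

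### A.2 Extensions and Indistinguishable Inputs

By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends with the same constant. Extend $\mathcal F$ to $L^2(\Omega;W)$, then replace the extension by $\int_Gg^{-1}\mathcal F(gu)\,dg$. We may thus assume that $\mathcal F$ is equivariant and Lipschitz on all of $L^2$.

Smooth fields are dense in $C^s$, so we can fix a smooth $u_*$ and $R>0$ with the closed $C^s$ ball $B(u_*,3R)\subset K$. If $\mathcal F$ is nontrivial, we choose them so that some $a,b\in B(u_*,R)$ have $\Delta=\|\mathcal F(a)-\mathcal F(b)\|_Y>0$. Taking $\varepsilon_0\le\Delta/4$, every model with error at most $\varepsilon_0$ satisfies
$$\|\widehat{\mathcal F}(a)-\widehat{\mathcal F}(b)\|_Y\ge\Delta/2.\tag{A.4}$$

Let $\Xi(u)$ be the set of sensors read on input $u$. If $v=u$ on $\Xi(u)$, the two runs coincide, so $\widehat{\mathcal F}(v)=\widehat{\mathcal F}(u)$.

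**Lemma A.1.** *Suppose that a model has defect at most $\delta$ on an invariant set containing $u$ and $v$. If $v=u$ on $g\,\Xi(g^{-1}u)$ for some $g\in G$, then $\|\widehat{\mathcal F}(u)-\widehat{\mathcal F}(v)\|_Y\le2\delta$.*

*Proof.* The fields $g^{-1}u$ and $g^{-1}v$ agree on $\Xi(g^{-1}u)$, so they have a common output $y$. Both $\widehat{\mathcal F}(u)$ and $\widehat{\mathcal F}(v)$ are within $\delta$ of $gy$. □

## B CONSTRUCTIONS AND PROOFS

### B.1 A Growth Process That Avoids the Sensors

We raise a function from zero to one while freezing it, at each step, on a random copy of the sensor set. The backward-path argument is familiar from the analysis of asynchronous computation (Berman & Simon, 1988).

**Lemma B.1.** *There is $c_0\in(0,1]$ with the following property. Let $0<h\le1$, let $Z\subset\Theta$ satisfy $|Z|h^k\le c_0$, and let $T\ge1$ be an integer. Given independent Haar-distributed $g_1,\dots,g_{2T}$, there are random smooth functions $\psi_0,\dots,\psi_{2T}:\Theta\to[0,1]$ such that:*

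1. *$\psi_0=0$, and $\psi_j=\psi_{j-1}$ on $g_jZ$.*
2. *$|\nabla^i\psi_j|\le Ch^{-i}/T$ for $1\le i\le s$.*
3. *$\mathbb P(\psi_{2T}(y)=1)\ge1/2$ for every $y$, and $\mathbb P(\psi_{2T}\not\equiv1)\le Ch^{-k}2^{-T}$.*

*Proof.* Call $z\in\mathcal N_h$ *blocked at time $j$* if $g_jZ$ meets $B(z,2h)$. This has probability at most $C|Z|h^k$. Choose $c_0$ so that the probability is at most $p=1/(8D^3)$.

Define integer heights, starting from $H_0=0$. Set $H_j(z)=H_{j-1}(z)+1$ if $z$ is unblocked at time $j$ and no neighbor has smaller $H_{j-1}$. Otherwise leave its height unchanged. By induction, neighboring heights differ by at most one. Put
$$\psi_j=\sum_z\frac{\min(H_j(z),T)}{T}\,\phi_z.$$

Part 1 holds because blocked heights do not change. At any point, the indices $z$ whose supports contain that point are mutual neighbors, so their coefficients differ by at most $1/T$. Since $\sum_z\nabla^i\phi_z=0$ for $i\ge1$, part 2 follows.

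For part 3, fix $z$ and build a path backward from $z_{2T}=z$. If $z_j$ is blocked or is raised at time $j$, put $z_{j-1}=z_j$. Otherwise let $z_{j-1}$ be a neighbor with smaller $H_{j-1}$. In every case,
$$H_j(z_j)\ge H_{j-1}(z_{j-1})+\mathbf 1\{z_j\text{ is unblocked at time }j\}.$$
Thus $H_{2T}(z)<T$ forces some path of neighbors ending at $z$ to be blocked at $T$ or more times. There are at most $D^{2T}$ such paths, and blocking events along a fixed path are independent. Hence
$$\mathbb P(H_{2T}(z)<T)\le D^{2T}4^Tp^T=(2D)^{-T}.$$
Union bounds over the at most $D$ indices relevant at $y$, and over all of $\mathcal N_h$, give part 3. □

### B.2 Fixed Sensors

*(Proof of Theorem 2.1).*

**Part 1.** Put $r=(c\varepsilon)^{1/s}$ and $h=(c\delta)^{1/s}$. Let $I_h^\Theta$ interpolate along $\Theta$, and let $I_r^\square$ interpolate along the cube. Define
$$\widehat{\mathcal F}=\mathcal F\circ I_r^\square\circ I_h^\Theta.$$
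This reads at most $Cr^{-q}h^{-k}$ points. By (A.3), it is within $Ch^s$ of $\mathcal F\circ I_r^\square$, which is within $Cr^s$ of $\mathcal F$. The map $\mathcal F\circ I_r^\square$ is exactly equivariant because $G$ does not move the cube coordinate. For small $c$, both tolerances are met.

This model is a Lipschitz function of finitely many bounded readings. It can therefore be approximated to any precision with a finite trunk and an ordinary neural branch.

**Part 2.** Let $\Xi$ consist of $m$ sensors. Apply Lemma B.1 with
$$Z=\pi\Xi,\qquad h=(c_0/m)^{1/k},\qquad T=\lceil C_1h^{-s}\rceil.$$
For large $C_1$, independent of $m$, some outcome has $\psi_{2T}\equiv1$. Set $u_j=(1-\psi_j)a+\psi_jb$. By (A.1),
$$\|u_j-u_*\|_s\le R+CR/C_1\le2R,$$
after enlarging $C_1$. Thus $u_j\in K$. Consecutive fields agree on $g_j\Xi$, so Lemma A.1 and (A.4) give
$$\Delta/2\le4T\delta\le Cm^{s/k}\delta.$$

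**Part 3.** Let $r$ be the reciprocal of a positive integer, to be chosen below. Split $[0,1]^q$ into $r^{-q}$ open cubes of side $r$. Call a cube $Q$ *light* if $\Theta\times Q$ contains at most $2mr^q$ sensors. At least half the cubes are light. Set
$$h=\min\Big\{r,\Big(\frac{c_0}{2mr^q}\Big)^{1/k}\Big\},\qquad T=\lceil(r/h)^s\rceil.$$
For each light $Q$, apply Lemma B.1 to the projection of its sensors, using the same $g_j$ for all cubes. Denote the resulting functions by $\psi_{Q,j}$.

Fix a unit vector $w\in W$ and a nonzero smooth bump $\beta$ supported in $(0,1)^q$, with $\beta=1$ if $q=0$. Let $\beta_Q(t)=r^s\beta((t-t_Q)/r)$, where $t_Q$ is the lower corner of $Q$. Define
$$u_j(y,t)=u_*(y,t)+c_1\sum_{Q\text{ light}}\psi_{Q,j}(y)\,\beta_Q(t)\,w.$$
Consider a derivative of a summand of order $i$ in $y$ and $i'$ in $t$, with $i+i'\le s$. For $i=0$, it is at most $Cr^{s-i'}\le C$. For $i\ge1$, it is at most
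$$Ch^{-i}(h/r)^sr^{s-i'}=Ch^{s-i}r^{-i'}\le C,$$
since $h\le r\le1$. The summands have disjoint supports, so $u_j\in K$ for a small fixed $c_1$. Also, $u_j=u_{j-1}$ on $g_j\Xi$.

Part 3 of the lemma gives $\mathbb E\|u_{2T}-u_*\|_{L^2}^2\ge cr^{2s}$. For some outcome, the bi-Lipschitz property and Lemma A.1 therefore yield
$$c_2r^s\le\|\mathcal F(u_{2T})-\mathcal F(u_*)\|_Y\le2\varepsilon+4T\delta,$$
where $c_2>0$ is independent of $r$ and $m$.

For $\varepsilon_0\le c_2/10$, choose the smallest admissible $r$ with $c_2r^s\ge10\varepsilon$. Then $r^s\asymp\varepsilon$ and $T\ge2\varepsilon/\delta$. Consequently,
$$(r/h)^s>T-1\ge\varepsilon/\delta\ge1.$$
This shows that $h<r$ and $h^s\le C\delta$. The definition of $h$ now gives
$$m=\tfrac12c_0r^{-q}h^{-k}\ge c\,\varepsilon^{-q/s}\delta^{-k/s}.\qquad\square$$

### B.3 The Adaptive Lower Bound

We steer a run of the model away from a prescribed finite set without changing its earlier readings. The shrinking scales resemble those in lower bounds for root finding (Brent et al., 1973).

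*(Proof of Theorem 2.2, part 1).* For a small constant $c_1$, define
$$\tau_0=1,\qquad \eta_i=\frac{c_1\tau_i^s}{m},\qquad \tau_{i+1}=\frac{\eta_i}{4m}.$$
Take $u,v\in B(u_*,R)$, and let $Z=\pi(\Xi(u)\cup\Xi(v))$, so that $|Z|\le2m$. For $0\le i\le m$, we construct $g_i\in G$ and $u_i\in K$ such that:

- (a) $\|u_i-u_*\|_s\le R(1+i/m)$.
- (b) $u_i=u$ on $\pi^{-1}Z$.
- (c) The first $i$ sensors $x_1,\dots,x_i$ on input $g_i^{-1}u_i$ satisfy $\operatorname{dist}(\pi(g_ix_l),Z)\ge\tau_i$.

Start with $g_0=e$ and $u_0=u$. Given stage $i<m$, let $x_{i+1}$ be the next sensor on input $g_i^{-1}u_i$. Take a minimizing geodesic of length $\eta_i$ starting at $\pi(g_ix_{i+1})$, and mark $2m+1$ equally spaced points on it. Each point of $Z$ is at distance less than $\tau_{i+1}$ from at most one mark. Hence some $\gamma$ with $|\gamma|\le\eta_i$ satisfies
$$\operatorname{dist}(\pi(\gamma g_ix_{i+1}),Z)\ge\tau_{i+1}.$$
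Let $\chi$ be a $\tau_i$-cutoff of $Z$, and put
$$g_{i+1}=\gamma g_i,\qquad u_{i+1}=\chi u_i+(1-\chi)\gamma u_i.$$

Property (b) is immediate. For $l\le i$, the point $\pi(g_{i+1}x_l)$ has distance at least $\tau_i-\eta_i\ge\tau_i/2$ from $Z$. Thus $\chi$ vanishes there, and
$$(g_{i+1}^{-1}u_{i+1})(x_l)=(g_{i+1}^{-1}\gamma u_i)(x_l)=(g_i^{-1}u_i)(x_l).$$
The first $i$ readings, and hence the first $i+1$ sensors, are unchanged. This proves (c).

Since $u_*$ is smooth, (A.2) gives $\|\gamma u_i-u_*\|_s\le\|u_i-u_*\|_s+C\eta_i$. It also gives $\|\gamma u_i-u_i\|_{s-1}\le C\eta_i$. By (A.1), the norm in (a) increases by at most $C\tau_i^{-s}\eta_i=Cc_1/m\le R/m$. This completes the induction.

Now suppose that $\|v-u\|_s\le c\tau_m^s$. With $\chi$ a $\tau_m$-cutoff of $Z$, set
$$v'=u_m+\chi(v-u).$$
For small $c$, this field lies in $B(u_*,3R)$. By (b), we have $u_m=u$ on $\Xi(u)$ and $v'=v$ on $\Xi(v)$. By (c), we have $v'=u_m$ on $g_m\Xi(g_m^{-1}u_m)$. Lemma A.1 gives
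$$\|\widehat{\mathcal F}(u)-\widehat{\mathcal F}(v)\|_Y=\|\widehat{\mathcal F}(u_m)-\widehat{\mathcal F}(v')\|_Y\le2\delta.$$

Subdivide the segment from $a$ to $b$ into at most $C\tau_m^{-s}$ such steps. Then (A.4) gives $\delta\ge c\tau_m^s$. The recurrence for $\tau_i$ yields
$$\log(1/\tau_m)\le ms^m\log(4m^2/c_1).$$
Therefore $\delta\ge\exp(-e^{Cm})$, which proves both assertions. □

### B.4 The Adaptive Construction

*(Proof of Theorem 2.2, part 2).* We define a finite weighted set of preferred poses for each input, then locate all of them by Newton's method. Evaluating $gu$ at $x$ costs one reading of $u$, at $g^{-1}x$.

**Alignment equations.** Let $\mathfrak g$ be the Lie algebra, $n=\dim\mathfrak g$, and $A\cdot u=\frac{d}{dt}\big|_{t=0}e^{tA}u$. The $C^1$ closure of $K$ is compact by Arzelà–Ascoli. Asymmetry therefore gives $\kappa>0$ with $\|A\cdot u\|_0\ge\kappa|A|$ for all $u\in K$. Since $\|A\cdot u\|_1\le C|A|$, a fixed finite set $\Xi_0$ satisfies
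$$\max_{x\in\Xi_0}|(A\cdot u)(x)|\ge\kappa|A|/2,\qquad u\in K.$$
For each $v\in K$, a pseudoinverse gives a linear map $\ell_v$ from fields to $\mathfrak g$. It reads only $\Xi_0$, is bounded uniformly in $v$, and satisfies $\ell_v(A\cdot v)=A$. Define
$$f_v(u)=\ell_v(u-v),\qquad J_v(u)A=\ell_v(A\cdot u),\qquad \sigma_v(u)=\sigma_{\min}(J_v(u)).$$
We omit $v$ when it is fixed. Because $K$ is bounded in $C^2$, there is $L\ge1$, uniform in $u,v\in K$, such that
$$\begin{gathered}
|f(e^Au)-f(u)|\le L|A|,\qquad \|J(e^Au)-J(u)\|\le L|A|,\\
|f(e^Au)-f(u)-J(u)A|\le L|A|^2.
\end{gathered}\tag{B.1}$$
Call $g$ a *regular root* if $f(gu)=0$ and $\sigma(gu)\ge1/4$. By the last inequality, distinct regular roots are at distance at least $1/(4L)$.

For an orthonormal basis $(A_i)$ of $\mathfrak g$, let $J^t(u)$ have columns $(f(e^{tA_i}u)-f(u))/t$. It uses a bounded number of readings, and $\|J^t(u)-J(u)\|\le\sqrt nLt$.

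**Newton iteration.** Put
$$t_0=\frac1{1000\sqrt nL},\qquad t_{j+1}=20\sqrt nL\,t_j^2.$$
Then $t_{j+1}\le t_j/2$ and $t_j\le2^{-2^j}$. Suppose that $|f(g_0u)|\le t_0$ and $\sigma(g_0u)\ge1/3$. Iterate
$$g_{j+1}=e^{X_j}g_j,\qquad X_j=-J^{t_j}(g_ju)^{-1}f(g_ju).$$

We claim inductively that $|f(g_ju)|\le t_j$ and $|X_j|\le4t_j$. The steps before time $j$ have total length at most $8t_0$, so
$$\sigma_{\min}(J^{t_j}(g_ju))\ge\tfrac13-8Lt_0-\sqrt nLt_0\ge\tfrac14.$$
Hence the first bound at time $j$ implies the second. Then (B.1) gives
$$|f(g_{j+1}u)|\le4\sqrt nLt_j^2+16Lt_j^2\le t_{j+1},$$
proving the claim. Thus the iterates converge to a regular root $g_\infty$, with
$$\operatorname{dist}(g_j,g_\infty)\le8t_j,\qquad \sigma(g_\infty u)\ge\sigma(g_0u)-0.008.\tag{B.2}$$

**An equivariant reconstruction.** We have $f_v(v)=0$ and $\sigma_v(v)=1$. By precompactness in $C^1$, there is a finite set of templates $\mathcal T\subset K$ such that each $u\in K$ has some $v\in\mathcal T$ with $|f_v(u)|\le t_0$ and $\sigma_v(u)\ge0.9$.

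A *pose* of $u$ is a pair $(v,g)\in\mathcal T\times G$ with $f_v(gu)=0$ and $\sigma_v(gu)>1/2$. Give it weight $w_{v,g}=\sigma_v(gu)-1/2\le L$. Separation of regular roots bounds the number of poses uniformly. Starting Newton's method at $e$ shows that some pose has weight at least $1/4$.

Let $r=(c\varepsilon)^{1/s}$, and let $I_r$ interpolate on $\Omega$. Summing over poses, define
$$\mathcal R(u)=\frac{\sum w_{v,g}\,g^{-1}I_r(gu)}{\sum w_{v,g}}.\tag{B.3}$$
The poses of $\gamma u$ are the pairs $(v,g\gamma^{-1})$, with the same weights. Hence $\mathcal R$ is exactly equivariant. By (A.3), $\|\mathcal R(u)-u\|_0\le Cr^s$.

**Finding every pose.** Fix a finite $(t_0/L)$-net $\Gamma\subset G$. For each $v\in\mathcal T$, retain the starting points $\gamma\in\Gamma$ satisfying
$$|f_v(\gamma u)|\le t_0,\qquad \sigma_{\min}(J_v^{t_0}(\gamma u))\ge0.4.$$
Each retained point meets the hypotheses of the iteration. If $(v,g)$ is a pose, a net point within $t_0/L$ of $g$ is retained by (B.1). Its Newton limit is within $9t_0<1/(4L)$ of $g$, and so equals $g$.

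Run $N$ steps from every retained point. For a given template, two runs have the same limit exactly when their endpoints are within $1/(8L)$, by (B.2) and root separation. We can therefore keep one run per limit. Assign its endpoint $g_N$ the weight
$$\max\{\sigma_{\min}(J_v^{t_N}(g_Nu))-1/2,\ 0\}.$$
This is within $Ct_N$ of the weight of the limit, where a limit that is not a pose has weight zero.

Let $\widehat{\mathcal R}(u)$ be (B.3) with these endpoints and weights. By (A.2) and (A.3), the map $g\mapsto g^{-1}I_r(gu)$ is uniformly bounded and $(C/r)$-Lipschitz in $\|\cdot\|_0$. For small $t_N$, the computed denominator is at least $1/8$. Consequently,
$$\|\widehat{\mathcal R}(u)-\mathcal R(u)\|_0\le Ct_N/r.$$
Choose the least $N$ with $t_N\le cr\delta$. Since $r\ge c\delta$, we have $N\le C\log\log(1/\delta)$. The model $\mathcal F\circ\widehat{\mathcal R}$ meets both tolerances and reads at most $C(N+r^{-d})$ points.

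**Optimality.** Given any model with $m$ sensors, choose $2m$ disjoint balls of radius $r=cm^{-1/d}$ in the interior of $\Omega$. At least $m$ miss $\Xi(u_*)$. Adding a bump of height $cr^s$ in each of these produces a field in $K$ with the same output as $u_*$, at $L^2$ distance at least $c'r^s$ from it. For bi-Lipschitz $\mathcal F$, this forces $m\ge c\varepsilon^{-d/s}$. Combining this with part 1 proves the reverse inequality. □

### B.5 Inputs with Continuous Symmetry

The next proof adapts the certificate-intersection argument for transitive Boolean functions (Lovász & Young, 2002, Theorem 5.2).

*(Proof of Theorem 2.2, part 3).* Let the circle subgroup $S$ fix the nonzero interior field $u_0$. Its fixed set in $\Theta$ is closed and nowhere dense, since $\Theta$ is connected and $S$ acts nontrivially by isometries. Multiplying $u_0$ by a smooth $S$-invariant cutoff gives a nonzero $S$-invariant field $w$. We can arrange that $w$ is supported over a compact $S$-invariant set $P\subset\Theta$ without fixed points.

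Orbits through $P$ have speed bounded below and acceleration bounded above. They are therefore uniformly bi-Lipschitz on short arcs of $S$. Covering $S$ by such arcs gives
$$\mathbb P_{g\in S}\big(\operatorname{dist}(gy,y')\le\tau\big)\le C\tau,\qquad y\in P,\ y'\in\Theta.$$

Fix $t_1>0$ so that the segment from $u_0$ to $u_0+t_1w$ lies in the interior of $K$. Take $u,v$ on this segment, and put $\tau=c/m^2$. By a union bound, some $g\in S$ places $g(P\cap\pi\Xi(v))$ at distance greater than $\tau$ from $\pi\Xi(u)$.

Let $\chi$ be a $\tau$-cutoff of $\pi\Xi(u)$, and set $v'=v+\chi(u-v)$. If $\|u-v\|_s\le c\tau^s$, then $v'\in K$. It agrees with $u$ on $\Xi(u)$. It agrees with $v$ on $g\Xi(v)=g\Xi(g^{-1}v)$, because either $\chi$ or $w$ vanishes at each of those points. Lemma A.1 gives $\|\widehat{\mathcal F}(u)-\widehat{\mathcal F}(v)\|_Y\le2\delta$.

The whole segment requires at most $Cm^{2s}$ such steps. Its endpoints have different images under $\mathcal F$. For small $\varepsilon_0$, we obtain $c\le Cm^{2s}\delta$. □

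### B.6 Exactly Sensable Spaces

*(Proof of Theorem 2.3).*

**Sufficiency.** On the sphere with finite $\Lambda$, finitely many samples determine the input, as in Anonymous (2026, Theorem B.1). The target itself is then a fixed-sensor model.

On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, condition (2.1) gives
$$\widehat u(\lambda)=N^{-d}\sum_{j\in\{0,\dots,N-1\}^d}u(2\pi j/N)\,e^{-2\pi i\lambda\cdot j/N}.$$
This holds for trigonometric polynomials in $E_\Lambda$, and then for all of $E_\Lambda$ by uniform density. Each Fejér mean $Q_nu$ is therefore computable from finitely many fixed sensors. The maps $Q_n$ are equivariant and converge to the identity uniformly on compact sets.

By Dugundji's theorem, a continuous map from a closed subset of a metric space into a normed space extends continuously. Extend the target to $E_\Lambda$ and average over $G$ to make the extension equivariant. The models $\mathcal F\circ Q_n$ have zero defect and converge uniformly on the compact input set.

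**Reduction of necessity to quadrature.** Suppose that $E_\Lambda$ is exactly sensable. Let $E_0$ be the space of finite sums of harmonics in $E_\Lambda$. It is a direct sum of pairwise inequivalent real irreducible representations. Fix one summand $V$, with orthogonal projection $P_V$.

Take $P_V$ as the target on the compact invariant set
$$K_0=\{u\in E_\Lambda:\|u\|_0\le1,\ \operatorname{Lip}(u)\le1\}.$$
Fix a nonzero $v_0\in V\cap\frac12K_0$. Choose a model with zero defect, sensor set $\Xi$, and error less than $\|v_0\|_{L^2}/2$. Let $U=\{u\in E_0:u|_\Xi=0\}$.

We claim that $P_VU=0$. Otherwise, the invariant space $\operatorname{span}(GU)$ contains $V$, so
$$v_0=v_1+\dots+v_l,\qquad v_i\in g_iU.$$
Starting at zero, add $v_1/n,\dots,v_l/n$ in order, and repeat $n$ times. For large $n$, every intermediate field lies in $K_0$. Lemma A.1 with $\delta=0$ gives $\widehat{\mathcal F}(v_0)=\widehat{\mathcal F}(0)$, contradicting the error bound.

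For any point $x_0$, the functional $u\mapsto(P_Vu)(x_0)$ thus vanishes on the kernel of the sampling map. Hence there are real weights $w(x)$, zero outside $\Xi$, with
$$(P_Vu)(x_0)=\sum_xw(x)u(x),\qquad u\in E_0.\tag{B.4}$$

**The torus.** Take $V$ with frequencies $\pm\lambda$, and $x_0=0$. By (B.4), the sum
$$\mu(\nu)=\sum_xw(x)e^{i\nu\cdot x}$$
equals one at $\pm\lambda$ and zero at all other points of $\Lambda$.

We use the reduction behind Malcev's theorem on residual finiteness. The weights $w(x)$ and the numbers $e^{\pm ix_j}$, for $x\in\Xi$ and $1\le j\le d$, generate a finitely generated unital subring of $\mathbb C$. Its quotient by a maximal ideal is a finite field, by the Nullstellensatz over $\mathbb Z$. Let $N$ be the order of that field's multiplicative group. The image of $\mu$ in the field is $N\mathbb Z^d$-periodic, so $\mu$ has no zero on $\lambda+N\mathbb Z^d$. Therefore $\Lambda\cap(\lambda+N\mathbb Z^d)\subset\{\pm\lambda\}$. Replacing $N$ by a large multiple gives (2.1).

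**The sphere.** Suppose that $\Lambda$ is infinite. Choose $\lambda\in\Lambda$ whose parity is shared by infinitely many $\ell\in\Lambda$, and take $V=V_\lambda$. For $\ell\in\Lambda\setminus\{\lambda\}$, apply (B.4) to the harmonics $x\mapsto P_\ell(x\cdot y)$, where $P_\ell$ is the Legendre polynomial. This gives
$$\sum_{x,y}w(x)w(y)P_\ell(x\cdot y)=0.$$
We have $P_\ell(\pm1)=(\pm1)^\ell$, and $P_\ell(t)\to0$ for $|t|<1$. Letting $\ell\to\infty$ in the chosen parity class yields
$$\frac12\sum_x\big(w(x)+(-1)^\lambda w(-x)\big)^2=0.$$
Thus $w$ has the opposite antipodal parity to $V_\lambda$. The right side of (B.4) then vanishes on $V_\lambda$, while the left side equals one at $u(x)=P_\lambda(x\cdot x_0)$. This contradiction shows that $\Lambda$ is finite. □
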